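\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\conv}{conv}

\title{Approximate Equilibria in Lipschitz and Penalty Games\\ via a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deligkas, Fearnley and Spirakis gave algorithms that either find an approximate
equilibrium or certify that no exact one exists, for two classes of games: games
on polytopes whose utilities are Lipschitz in an $L_p$ norm, $2\le p<\infty$, and
normal form games with payoffs in $[0,1]$ and Lipschitz penalties. We give a
short, self-contained proof of both results. It uses no sampling, no
concentration inequality and no convergence analysis: we take the grid point
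nearest to an equilibrium strategy and examine the exchange of one vertex for
another. Penalty games need no second argument, because a linear change of
coordinates turns them into Lipschitz games. We also give a short proof that a
$1/2$-equilibrium can be found in strongly polynomial time in two player $L_1$,
$L_2^2$ and $L_\infty$ distance biased games with payoffs in $[0,1]$, where the
same authors obtained $2/3$, $5/7$ and $2/3$.
\end{abstract}

\section{Introduction}

Finding a Nash equilibrium is $\mathtt{PPAD}$-complete, even for two
players~\cite{CDT,DGP}. It is therefore natural to settle for an
$\eps$-equilibrium, in which no deviation gains more than $\eps$. For bimatrix
games with payoffs in $[0,1]$, Daskalakis, Mehta and Papadimitriou~\cite{DMP}
reach $\eps=1/2$ with two best response computations. Lipton, Markakis and
Mehta~\cite{LMM} reach any fixed $\eps$ in quasi-polynomial time. They search the
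\emph{$k$-uniform} strategies, which are the averages of $k$ pure strategies, and
they show by sampling that a logarithmic $k$ is enough.

Utilities need not be linear in a player's own strategy. Examples are the concave
games of Rosen~\cite{Rosen} and the biased games of Caragiannis, Kurokawa and
Procaccia~\cite{CKP}. The main result of Deligkas, Fearnley and
Spirakis~\cite{DFS} is that a search over $k$-uniform strategies still works when
linearity is replaced by Lipschitz continuity. It comes in two forms, which they
prove separately. For \emph{Lipschitz games} they invoke the approximate
Carath\'eodory theorem of Barman~\cite{Barman}. For \emph{penalty games} they
sample from an equilibrium, and control a family of bad events using the
inequalities of Hoeffding and Markov, the analysis of~\cite{LMM}, and a moment
bound from Barman's proof. Later schemes for polynomial problems, due to
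Deligkas, Fearnley, Melissourgos and Spirakis~\cite{DFMS} and to Bernasconi,
Castiglioni, Celli and Farina~\cite{BCCF}, also rest on sampling.

The approximate Carath\'eodory theorem goes back to Maurey~\cite{Pisier}, and it
carries the difficulty of the Lipschitz case. Barman proves it by sampling,
symmetrisation and Khintchine's inequality. Deterministic proofs use mirror
descent (Mirrokni, Paes Leme, Vladu and Wong~\cite{MPVW}), greedy selection
(Ivanov~\cite{Ivanov}; see also Donahue, Darken, Gurvits and Sontag~\cite{DDGS}),
or the Frank--Wolfe method (Combettes and Pokutta~\cite{CP}). These are the
closest to our argument. Each has two layers: a smoothness estimate for the $L_p$
norm, or the dual convexity estimate, and then the convergence analysis of an
iteration.

\subsection{Our contribution}

We prove both forms of the main result of~\cite{DFS} from one lemma. The proofs
quote nothing beyond H\"older's inequality and elementary calculus. Numbered
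references to~\cite{DFS} are to the arXiv version.

\paragraph{Lipschitz games.}
Suppose that each of $M$ players picks a point in the convex hull of $n$ vectors
of $L_p$ norm at most $\gamma$, where $2\le p<\infty$, and that the utilities are
$\lambda$-Lipschitz in this norm. Theorem~\ref{thm:lip} shows that, for
$k\ge 16M^{2/p}\lambda^2p\gamma^2/\eps^2$, every exact equilibrium can be rounded
to a $k$-uniform $\eps$-equilibrium. With $O(Mn^{Mk})$ utility evaluations we
then find a $\frac32\eps$-equilibrium or certify that there is no exact one. This
contains Theorems~3.4, 3.6 and~3.7 of~\cite{DFS}.

We prove the required Carath\'eodory bound without constructing an approximating
point. We take the \emph{nearest} $k$-uniform point, and use only the fact that
one particular exchange does not improve it. We follow that exchange only while
the distance is falling. This lets us work with the $p$-th power of the norm,
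which can be differentiated one coordinate at a time. A single use of the mean
value theorem then replaces both layers of the earlier deterministic proofs.

We have not found this proof in the literature, but its ingredients are familiar.
Taking a nearest configuration and exchanging a vertex is how
B\'ar\'any~\cite{Barany} proved the colourful Carath\'eodory theorem, and local
optima are used for dimension-free Tverberg theorems in~\cite{BIP}. The direction
of our exchange is that of the nearest point method of Mitchell, Dem'yanov and
Malozemov~\cite{MDM}, and our use of H\"older's inequality is the one that
underlies the smoothness of $L_p$. The passage from nearby strategies to an
approximate equilibrium is that of~\cite{DFS}, written in one line.

\paragraph{Penalty games.}
Here the players play a normal form game with payoffs in $[0,1]$, and each pays a
penalty that is a $\lambda$-Lipschitz function, in $L_p$ with $p\ge2$, of their
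own mixed strategy. The result for Lipschitz games does not apply usefully as it
stands, because a bounded linear function on the simplex can have an $L_p$
Lipschitz constant that grows polynomially with $n$; see~\cite{BCCF}. We observe
that this obstacle depends on the coordinates. After a linear embedding into
$L_q$, with $q=O(\log n)$ for a fixed number of players, the Lipschitz constant
and the radius are both independent of $n$. The quasi-polynomial scheme
of~\cite[Theorems~4.3 and~4.5]{DFS} is then a special case of
Theorem~\ref{thm:lip}. The embedding combines two standard devices: replacing
$L_\infty$ by $L_q$ for logarithmic $q$, as in~\cite{Barman,Ivanov26}, and the
easy direction of Khintchine's inequality, which we verify in one line.

\paragraph{Distance biased games.}
The remaining algorithmic part of~\cite{DFS} adapts the method of~\cite{DMP} to
two player games with payoffs in $[0,1]$ and $L_1$, $L_2^2$, $L_\infty$ or inner
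product penalties. The guarantees are $2/3$, $5/7$, $2/3$ and $13/21$. We change
one step, by letting the column player respond to a halved payoff vector. No
estimate of the size of the penalty is then needed, and one calculation gives
$1/2$ in all four cases. This part is independent of the other two.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. The simplex $\Delta^n$ is the
convex hull of the unit vectors $e_1,\dots,e_n$. For a finite set $Y$ and a
positive integer $k$, a point of $\conv(Y)$ is \emph{$k$-uniform} if it is the
average of $k$ members of $Y$, with repetition allowed. For $\lambda>0$, a
function $f$ is \emph{$\lambda_p$-Lipschitz} if
$|f(x)-f(x')|\le\lambda\|x-x'\|_p$ throughout its domain.

\paragraph{Games and solution concepts.}
Each player $i\in[M]$ has a strategy space $S_i$ and a utility $T_i(\bx)$, where
$\bx=(x_1,\dots,x_M)$ is the strategy profile. The profile is an
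\emph{$\eps$-equilibrium} if $T_i(s,\bx_{-i})\le T_i(\bx)+\eps$ for all $i$ and
all $s\in S_i$. An \emph{exact equilibrium} is a $0$-equilibrium. A profile is
$k$-uniform if all of its strategies are. As in~\cite{DFS}, evaluating a utility
at a $k$-uniform profile counts as one step.

\paragraph{$\lambda_p$-Lipschitz games.}
Let $2\le p<\infty$. In a \emph{$\lambda_p$-Lipschitz game of radius $\gamma$},
each $S_i$ is the convex hull of $n$ given vectors in $\reals^d$ of $L_p$ norm at
most $\gamma$, and each $T_i$ is $\lambda_p$-Lipschitz on
$S_1\times\dots\times S_M\subseteq\reals^{Md}$. An exact equilibrium need not
exist.

\paragraph{Penalty games.}
A \emph{penalty game} has $M\ge2$ players, strategy spaces $S_i=\Delta^n$, and
utilities
\[
T_i(\bx)=U_i(\bx)-f_i(x_i).
\]
Here $U_i$ is multilinear on $(\reals^n)^M$ with values in $[0,1]$ at pure
profiles, and $f_i\colon\Delta^n\to\reals$ is the penalty. For two players we
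write $T_r(x,y)=x^TRy-f_r(x)$ and $T_c(x,y)=x^TCy-f_c(y)$, with
$R,C\in[0,1]^{n\times n}$.

\paragraph{Distance biased games.}
These are two player penalty games in which each penalty has the form
$\kappa D(x-b)$. Each player has their own weight $\kappa\ge0$ and base strategy
$b\in\Delta^n$. We consider the cases where $D$ is $\|\cdot\|_1$,
$\|\cdot\|_2^2$ or $\|\cdot\|_\infty$.

\section{Equilibria in $\lambda_p$-Lipschitz games by an exchange argument}

We first show that the $k$-uniform points form a fine grid. The statement is the
approximate Carath\'eodory theorem~\cite{Pisier,Barman}.

\begin{lemma}\label{lem:swap}
Let $2\le p<\infty$, let $Y\subset\reals^d$ be a finite set of vectors of $L_p$
norm at most $\gamma$, and let $x\in\conv(Y)$. If $z$ is a $k$-uniform point
nearest to $x$ in the $L_p$ norm, then
\[
\|z-x\|_p\le 2\gamma\sqrt{(p-1)/k}.
\]
\end{lemma}

\begin{proof}
Let $r=\|z-x\|_p$, and assume that $r>0$. The function
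$F(y)=\sum_j|y_j-x_j|^p$ is twice continuously differentiable because $p\ge2$,
and its gradient $g$ at $z$ satisfies $g\cdot(z-x)=pr^p$.

One of the $k$ vectors whose average is $z$, say $u$, has $g\cdot u\ge g\cdot z$.
Since $x\in\conv(Y)$, some $v\in Y$ has $g\cdot v\le g\cdot x$. Exchanging $u$
for $v$ gives the $k$-uniform point $z+h$, where $h=(v-u)/k$. So the function
$\phi(t)=F(z+th)$ satisfies
\[
\phi(1)\ge\phi(0)\qquad\text{and}\qquad\phi'(0)=g\cdot h\le-pr^p/k<0 .
\]
Hence $\phi'$ has a first zero $\tau$ in $(0,1)$. On $[0,\tau]$ the function
$\phi$ decreases, so $w=z+th-x$ has $\|w\|_p\le r$ there, and H\"older's
inequality (an identity if $p=2$) gives
\[
\phi''(t)=p(p-1)\sum_j|w_j|^{p-2}h_j^2\le p(p-1)\,r^{p-2}\|h\|_p^2 .
\]
By the mean value theorem, and since $\|h\|_p\le2\gamma/k$,
\[
pr^p/k\le\phi'(\tau)-\phi'(0)\le p(p-1)\,r^{p-2}\cdot4\gamma^2/k^2 .
\]
This says that $r^2\le4(p-1)\gamma^2/k$.
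\end{proof}

The algorithm uses this one grid both for the candidate profiles and for the
deviations.

\begin{tcolorbox}[title=Algorithm 1. Search on the $k$-uniform grid]
\begin{enumerate}
\item For every player $i$ and every $k$-uniform $\bx_{-i}$, compute the maximum
$m_i(\bx_{-i})$ of $T_i(s,\bx_{-i})$ over the $k$-uniform $s\in S_i$.
\item Return any $k$-uniform $\bx$ with $m_i(\bx_{-i})\le T_i(\bx)+\eps$ for all
$i$. If there is none, report that the game has no exact equilibrium.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:lip}
Consider an $M$ player $\lambda_p$-Lipschitz game of radius $\gamma$, with
$2\le p<\infty$. Let $\eps>0$, and let $k$ be a positive integer with
$k\ge16M^{2/p}\lambda^2p\gamma^2/\eps^2$.
\begin{enumerate}
\item[(a)] For every exact equilibrium $\bx^*$ there is a $k$-uniform
$\eps$-equilibrium $\bx'$ with $|T_i(\bx')-T_i(\bx^*)|<\eps/2$ for all $i$.
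\item[(b)] In $O(Mn^{Mk})$ steps, Algorithm~1 either returns a
$\frac32\eps$-equilibrium or correctly reports that there is no exact
equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
To \emph{round} a strategy is to replace it by a nearest $k$-uniform one. By
Lemma~\ref{lem:swap}, rounding any subset of the strategies in a profile moves
the profile by at most $M^{1/p}\cdot2\gamma\sqrt{(p-1)/k}<\eps/(2\lambda)$. It
therefore changes every utility by less than $\eps/2$.

(a) Round all the strategies of $\bx^*$ to obtain $\bx'$. Then
$|T_i(\bx')-T_i(\bx^*)|<\eps/2$, and for every $s\in S_i$,
\[
T_i(s,\bx'_{-i})<T_i(s,\bx^*_{-i})+\eps/2\le T_i(\bx^*)+\eps/2<T_i(\bx')+\eps .
\]

(b) If an exact equilibrium exists, then $\bx'$ passes the test in Step~2, so a
negative report is always correct. If $\bx$ is returned, and $s\in S_i$ rounds to
$s'$, then
\[
T_i(s,\bx_{-i})<T_i(s',\bx_{-i})+\eps/2\le T_i(\bx)+3\eps/2 .
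\]
There are at most $n^{Mk}$ profiles on the grid, and each of the two steps visits
each profile at most once per player.
\end{proof}

Since $M^{2/p}\le M$, the theorem covers both the value
$k=16M^2\lambda^2p\gamma^2/\eps^2$ in the existence theorem of~\cite{DFS} and the
smaller value, with $M$ in place of $M^2$, in their algorithm. Their running time
has a further factor $n^l$, with $l=O(\lambda^2p\gamma^2/\eps^2)$, for estimating
regrets. That factor does not arise here.

\section{A quasi-polynomial scheme for penalty games}

We now relabel the strategies of a penalty game so that Theorem~\ref{thm:lip}
applies. A mixed strategy will be described by the payoffs that it produces and
by its signed sums. Throughout this section, let $N=Mn^{M-1}$ and $q=\log_2(2N)$.
Then $q\ge2$ and $M^{1/q}\le N^{1/q}\le2$.

\begin{lemma}\label{lem:embed}
Consider a penalty game with $\lambda_p$-Lipschitz penalties, where $p\ge2$.
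There are injective linear maps $A_1,\dots,A_M$ on $\reals^n$ such that renaming
each strategy $x_i$ as $A_ix_i$ gives an $(M+1)_q$-Lipschitz game of radius
$2+\lambda$, with strategy spaces $\conv\{A_ie_1,\dots,A_ie_n\}$.
\end{lemma}

\begin{proof}
For $z\in\reals^n$, let $P_iz$ list the $N$ numbers $U_j(z,\mathbf a_{-i})$,
where $j\in[M]$ and $\mathbf a_{-i}$ is a pure profile of the players other than
$i$. Let $Hz$ list the numbers $2^{-n/q}\,\sigma\cdot z$ for
$\sigma\in\{-1,1\}^n$. Put $A_iz=(P_iz,\lambda Hz)$. For each $a\in[n]$ we have
$\|P_ie_a\|_q\le N^{1/q}\le2$ and $\|He_a\|_q=1$, which gives the radius.

The mixed terms of $(\sigma\cdot z)^2$ cancel when summed over $\sigma$. Since
$q\ge2$, H\"older's inequality gives
\[
\|Hz\|_q=\Big(2^{-n}\sum_\sigma|\sigma\cdot z|^q\Big)^{1/q}
\ge\Big(2^{-n}\sum_\sigma(\sigma\cdot z)^2\Big)^{1/2}=\|z\|_2\ge\|z\|_p .
\]
So $A_j$ is injective, and $|f_j(x_j)-f_j(x'_j)|\le\|A_j(x_j-x'_j)\|_q$.

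Now pass from a profile $\bx'$ to a profile $\bx$ one player at a time. When
player $i$ moves, the change in $U_j$ is a convex combination of coordinates of
$P_i(x_i-x'_i)$, so its absolute value is at most $\|A_i(x_i-x'_i)\|_q$. Adding
these $M$ changes and the change in the penalty, we obtain
\[
|T_j(\bx)-T_j(\bx')|\le(M+1)\max_i\|A_ix_i-A_ix'_i\|_q .
\]
The maximum is at most the $L_q$ distance between the renamed profiles.
\end{proof}

\begin{theorem}\label{thm:pen}
Consider an $M$ player penalty game with payoffs in $[0,1]$ and
$\lambda_p$-Lipschitz penalties, where $p\ge2$. Conclusions (a) and (b) of
Theorem~\ref{thm:lip} hold for every $\eps>0$ and every integer
\[
k\ge 64(M+1)^2(2+\lambda)^2\log_2(2Mn^{M-1})/\eps^2 .
\]
In particular, for fixed $M$, $\lambda$ and $\eps$, in $n^{O(\log n)}$ steps we
can find a $\frac32\eps$-equilibrium or certify that no exact equilibrium exists.
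\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lip} to the game of Lemma~\ref{lem:embed}, using
$M^{2/q}\le4$. The renaming preserves utilities and, being linear, matches the
$k$-uniform strategies of the two games. So Algorithm~1 can be run on the
original game, and the maps $A_i$ are never computed.
\end{proof}

For two players the condition is $k\ge576(2+\lambda)^2\log_2(4n)/\eps^2$, for
every $p\ge2$. This is the bound $\Omega(\lambda^2\log n)/\eps^2$ of~\cite{DFS},
which has to be read with $\lambda$ bounded away from zero. Indeed, the zero
penalty is $\lambda_p$-Lipschitz for every $\lambda>0$, while matching pennies
has no $1$-uniform $\eps$-equilibrium for $\eps<1$.

\section{A 1/2-approximation for distance biased games}

We first analyse the algorithm for general convex penalties, and then implement
it for the three distances.

\subsection{Approximation algorithm}

The following algorithm is that of~\cite{DMP}, as adapted in~\cite{DFS}, with
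equal mixing weights. The new feature is the factor $\frac12$ in Step~2.

\begin{tcolorbox}[title=Algorithm 2. Responding to a halved payoff vector]
\begin{enumerate}
\item Let $b$ minimise $f_r$ over $\Delta^n$.
\item Let $y^*$ maximise $G(y)=\frac12b^TCy-f_c(y)$ over $\Delta^n$.
\item Let $x$ maximise $T_r(x,y^*)$ over $\Delta^n$.
\item Return $(x^*,y^*)$, where $x^*=\frac12(b+x)$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:half}
In a two player penalty game with payoffs in $[0,1]$ and continuous convex
penalties, Algorithm~2 returns a $1/2$-equilibrium.
\end{lemma}

\begin{proof}
The row player's best deviation is $x$. Since $T_r(\cdot,y^*)$ is concave and
$f_r(b)\le f_r(x)$,
\[
T_r(x,y^*)-T_r(x^*,y^*)\le\tfrac12\big(T_r(x,y^*)-T_r(b,y^*)\big)
\le\tfrac12(x-b)^TRy^*\le\tfrac12 .
\]
For every deviation $y$ of the column player,
\[
T_c(x^*,y)-T_c(x^*,y^*)=G(y)-G(y^*)+\tfrac12x^TC(y-y^*)\le\tfrac12 .\qedhere
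\]
\end{proof}

\subsection{Best responses}

In a distance biased game, Step~1 can take the row player's base strategy.
Steps~2 and~3 are instances of the problem in the next lemma. The rule for $L_1$
is from~\cite{DFS}, and the rule for $L_2^2$ is the classical projection onto the
simplex~\cite{HWC}.

\begin{lemma}\label{lem:br}
Let $a\in\reals^n$, $b\in\Delta^n$ and $\kappa\ge0$, and let $D$ be
$\|\cdot\|_1$, $\|\cdot\|_2^2$ or $\|\cdot\|_\infty$. A maximiser of
$a\cdot x-\kappa D(x-b)$ over $\Delta^n$ can be found in strongly polynomial
time.
\end{lemma}

\begin{proof}
Sort the coordinates so that $a_1\ge\dots\ge a_n$. If $\kappa=0$, return $e_1$.
Now let $\kappa>0$.

\emph{The $L_1$ case.} Since $\sum_i(b_i-x_i)=0$, the objective minus $a\cdot b$
equals
\[
\sum_i\big((a_1-a_i)(b_i-x_i)-2\kappa(b_i-x_i)_+\big)
\le\sum_i(a_1-a_i-2\kappa)_+\,b_i .
\]
Equality holds if we start from $b$ and move to coordinate $1$ all the mass of
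every $i$ with $a_1-a_i>2\kappa$.

\emph{The $L_2^2$ case.} Completing the square, we must minimise $\|x-w\|_2$,
where $w=b+a/(2\kappa)$. Sort $w$, solve the piecewise linear equation
$\sum_i(w_i-\theta)_+=1$ for $\theta$, and put $x_i=(w_i-\theta)_+$. Then
$w_i-x_i\le\theta$, with equality when $x_i>0$. So $(w-x)\cdot(x'-x)\le0$ for all
$x'\in\Delta^n$, which implies $\|x'-w\|_2\ge\|x-w\|_2$.

\emph{The $L_\infty$ case.} We must maximise $a\cdot x-\kappa t$ subject to
$t\in[0,1]$, $\sum_ix_i=1$ and $(b_i-t)_+\le x_i\le b_i+t$. For fixed $t$ it is
optimal to start at the lower bounds and fill the coordinates in order. So some
optimum has an index $j$ with $x_i=b_i+t$ for $i<j$ and $x_i=(b_i-t)_+$ for
$i>j$, and $x_j$ is determined by the sum. Fix $j$, and restrict $t$ to one of
the at most $n+1$ closed intervals into which the numbers $b_i$ cut $[0,1]$. Then
$x$ is affine in $t$, and we have a linear program in the single variable $t$.
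Solve these $O(n^2)$ programs and keep the best feasible solution.

In each case the number of arithmetic operations is polynomial in $n$, and for
rational input all the numbers computed have polynomial length.
\end{proof}

Lemmas~\ref{lem:half} and~\ref{lem:br} together prove our last result.

\begin{theorem}
In a two player distance biased game with payoffs in $[0,1]$ and $L_1$, $L_2^2$
or $L_\infty$ penalties, a $1/2$-equilibrium can be found in strongly polynomial
time.
\end{theorem}

The inner product penalty is included, because $x^Tx=\|x-b\|_2^2+1/n$ on
$\Delta^n$ when $b$ is the uniform strategy.

\section{Conclusions}

Both approximation schemes of~\cite{DFS} follow from the fact that a nearest
$k$-uniform point cannot be improved by one exchange. Some form of
Lemma~\ref{lem:swap} is implicit in any proof: applying
Theorem~\ref{thm:lip}(a) to the one player game with utility $T(s)=-\|s-x\|_p$
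gives back the lemma, up to its constant.

For distance biased games our guarantee equals that of~\cite{DMP} for games
without penalties. Descent methods do better in bimatrix games, starting with the
bound $0.3393$ of Tsaknakis and Spirakis~\cite{TS}. We do not know whether
polynomial time suffices for a constant below $1/2$ with the three penalties
considered here.

\end{document}
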